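# Exact Error Floors for FedRec+ and Distance-Weighted Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedRec+ hides each user's rated items among pseudo items, and weights each user by the inverse squared distance of its gradient from a reference gradient. Its convergence guarantee contains a non-vanishing term $2\chi^2\sigma_G^2$, where $\sigma_G^2$ measures heterogeneity and the divergence $\chi^2$ of the weights from uniform has no a priori bound. We replace this term by the exact worst-case error floor. If the reference is $\lambda$ times the mean gradient and the pseudo items cause no bias, the floor is $\sigma_G^2/(4\lambda-A^2)$, where $A$ is the relative gradient dissimilarity. We also determine the floor for every pseudo-item bias $\beta$. The original learning rates make $\lambda$ grow with the number of rounds, so the aggregation error vanishes and the speedup in the number of users is linear. The upper bounds hold for a whole class of distance-based weights. A version computed from the uploaded updates alone attains $\beta^2+O(1/\sqrt{mKT}+1/T)$ with $m$ users, $K$ local steps and $T$ rounds. For large $T$ this is optimal among all methods that use the same stochastic gradients, including the coefficient of $\beta^2$.

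## I. Introduction

A federated recommendation system (FRS) keeps ratings on the users' devices and exchanges only model updates. These updates can still reveal which items were rated, and they differ widely between users. FedRec+, due to Wang, Wang, Leng and Tang [1], adds one mechanism to federated averaging [2] for each problem. Users train on pseudo items as well as rated items, and the server favors users whose gradients lie near a reference gradient.

The main theorem of [1], at the learning rates recommended there, gives

$$
\min_{t}\mathbb E\|\nabla f(x_t)\|^2\le O\Big(\frac{1}{\sqrt{mKT}}+\frac{\sqrt m\,(\sigma_L^2+\beta^2)}{\sqrt{KT}}+\frac1T\Big)+2\chi^2\sigma_G^2 ,\tag{1}
$$

where $\sigma_L^2$ is the gradient noise. The last term is presented as an unavoidable cost of non-uniform aggregation. The argument treats the weights as an arbitrary fixed vector. In the algorithm they change every round, and $\chi^2$ can be arbitrarily large.

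We ask two questions. *(1) What error do the actual weights of FedRec+ cause? (2) What error must every method pay for the pseudo items?* Our contributions are as follows.

- **Aggregation.** We prove that distance-based weights move the average toward the reference, up to a residual that is small both for small and for large $\chi^2$ (Lemma II.1).
- **Exact floor.** We prove a convergence theorem for weights recomputed in every round (Theorem III.1). For FedRec+ its floor is exact in $\lambda$, $A$, $\sigma_G$ and $\beta$ (Theorem IV.1).
- **Original learning rates.** For the unmodified algorithm, the term $2\chi^2\sigma_G^2$ disappears. For the best iterate, the noise term of (1) also improves by a factor $m$ (Corollary III.2).
- **Optimality.** A version that uses only the uploaded updates matches a lower bound for all randomized methods (Theorem IV.3). That bound also shows that the error due to pseudo items cannot decay as in (1) when $f$ is the true loss.

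### A. Related Work

**FRS with pseudo items.** Pseudo items were introduced in [3], and [4] cancels their effect through communication between users. Without cancellation they act as a gradient bias. Ajalloeian and Stich [5] show that biased SGD reaches squared gradient norm $O(\beta^2+\varepsilon)$, and our descent step follows their argument.

Shyam and Bullins [6] prove a lower bound for zero-respecting methods that reach $\beta^2+\varepsilon$ with constant probability. Its noise term is proportional to $1/(\varepsilon^2+\beta^4)$, which stays bounded as $\varepsilon\to0$. For accuracy $\beta^2+\varepsilon$ in expectation, we obtain $1/\varepsilon^2$ for all randomized methods, by a reduction to Arjevani et al. [7].

**FRS with reweighted aggregation.** The $\chi^2$ term in (1) comes from the analysis of objective inconsistency by Wang et al. [8], which is the closest earlier work. We use their Cauchy–Schwarz step, and our rescaling of the server step is in the spirit of their normalization. The new ingredient is a second inequality, which uses the dependence of the weights on the gradients.

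Distance-based weights also appear in inverse distance aggregation [9] and in the smoothed Weiszfeld step [10]. Kuruzov et al. [11] analyze weights inverse to estimated bias energies, for a strongly convex objective with random client distortions. We know of no earlier exact floor for distance-based weights on non-convex problems. For uniform weights the rate $1/\sqrt{mKT}$ is known [12], [13]. We show that distance weighting retains this rate.

## II. System Model and Algorithm

This section gives the setup, the aggregation rules and the inequality on which the analysis rests.

**Notation.** Norms are Euclidean. For vectors $q=(q_1,\dots,q_m)$, put $\bar q=\frac1m\sum_iq_i$ and $V(q)=\frac1m\sum_i\|q_i-\bar q\|^2$. The map $\sqrt V$ is a seminorm, and $V(q)\le\frac1m\sum_i\|q_i\|^2$. The local and global learning rates are $\eta_L$ and $\eta$, and

$$
h=\eta\eta_LK,\qquad \ell=L\eta_LK,\qquad \nu=\sigma_L/\sqrt K ,
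$$

where $L$ is the smoothness constant.

### A. Problem Setup

As in the analysis of [1], the model is a vector $x\in\mathbb R^d$ and the objective is $f=\frac1m\sum_iF_i$. We assume $f(x_0)-\inf f\le\Delta$ with $0<\Delta<\infty$.

In round $t$, user $i$ selects pseudo items, sets $x_{t,0}^i=x_t$, and computes

$$
x_{t,k+1}^i=x_{t,k}^i-\eta_Lg_{t,k}^i\quad(0\le k<K),\qquad g_t^i=\frac1K\sum_{k<K}g_{t,k}^i .\tag{2}
$$

Here $g_{t,k}^i$ is a stochastic gradient on the rated and pseudo items together. Its mean at a point $x$ is denoted by $\mu_t^i(x)$.

Let $\mathcal F_t$ contain everything before the local steps of round $t$, including the choice of pseudo items. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\|X\|_t=(\mathbb E_t\|X\|^2)^{1/2}$.

### B. Distance-Based Aggregation

FedRec+ uses weights $p_i\propto\|K\eta_L\mu^i-\eta\mu_g\|^{-2}$. Here $\mu^i=\mu_t^i(x_t)$, and $\mu_g=\bar\mu$ is the mean gradient over all users. Equivalently,

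$$
p_i\propto\|\mu^i-\lambda\bar\mu\|^{-2},\qquad\lambda=\frac{\eta}{K\eta_L}.\tag{3}
$$

We allow any $\lambda\ge1$, whether or not it is tied to the learning rates. This includes $\lambda=1$, where users are compared with the plain mean.

Call $\phi:(0,\infty)\to(0,\infty)$ an *admissible kernel* if $\phi(r)$ is nonincreasing and $r^2\phi(r)$ is nondecreasing. Examples are $r^{-s}$ for $0\le s\le2$, the regularized kernel $1/(r^2+r_0^2)$, and the kernel $1/\max\{r,r_0\}$ of [10]. Given points $q_i$ and a reference $z$, define

$$
r_i=\|q_i-z\|,\qquad p_i=\frac{\phi(r_i)}{\sum_j\phi(r_j)},\qquad \chi^2=\sum_i\frac{(1/m-p_i)^2}{p_i},\qquad\theta=\frac{\chi^2}{1+\chi^2}.\tag{4}
$$

We set $\phi(0)=\phi(0+)$. If this is infinite and some $r_i$ vanish, then $p$ is uniform on those indices. If some $p_i=0$, then $\theta=1$. Finally, let

$$
\kappa=1+(\lambda-1)\theta\in[1,\lambda].
$$

> **Algorithm 1.** For $t=0,\dots,T-1$, every user runs (2) and uploads $g_t^i$. The server evaluates (4) with $z=\lambda\bar q$, using one of two rules.
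>
> - *Mean rule:* $q_i=\mu_t^i(x_t)$ and $x_{t+1}=x_t-h\sum_ip_ig_t^i$.
> - *Sample rule:* $q_i=g_t^i$ and $x_{t+1}=x_t-(h/\kappa)\sum_ip_ig_t^i$.

The mean rule with the weights (3) is FedRec+. It is defined through expected gradients, whereas the sample rule needs only the uploads. For $\lambda=1$ we have $\kappa=1$, so the sample rule is the direct plug-in version.

### C. Location of the Aggregate

Write $G=\sum_ip_iq_i$ and $V=V(q)$.

**Lemma II.1 (Aggregation inequality).** *For every admissible kernel, all points $q_i$ and every reference $z$,*

$$
\big\|G-(1-\theta)\bar q-\theta z\big\|^2\le\theta(1-\theta)V.\tag{5}
$$

*Proof.* If $p$ is uniform, then $\theta=0$ and $G=\bar q$. If some $p_i=0$, then $\theta=1$ and $G=z$. Both sides vanish in these cases, so assume $0<\theta<1$.

By admissibility, $1/p_i$ and $p_ir_i^2$ are both nondecreasing in $r_i$. Since $1+\chi^2=m^{-2}\sum_i1/p_i$, Chebyshev's sum inequality gives

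$$
(1+\chi^2)\sum_ip_ir_i^2\le\frac1m\sum_ir_i^2=V+\|\bar q-z\|^2.\tag{6}
$$

Let $W=\sum_ip_i\|q_i-G\|^2$, so that $\sum_ip_ir_i^2=W+\|G-z\|^2$. Cauchy–Schwarz applied to $\bar q-G=\sum_i(1/m-p_i)(q_i-G)$ gives $\|G-\bar q\|^2\le\chi^2W$. Combining this with (6),

$$
(1-\theta)\|G-\bar q\|^2+\theta\|G-z\|^2\le\theta\sum_ip_ir_i^2\le\theta(1-\theta)\big(V+\|\bar q-z\|^2\big).
$$

The left side equals $\|G-(1-\theta)\bar q-\theta z\|^2+\theta(1-\theta)\|\bar q-z\|^2$, which proves (5). ∎

Admissibility is also necessary for (5). For $m=2$ the Cauchy–Schwarz step is an equality. Hence, for $r_1<r_2$ and $p_1\ne p_2$, (5) is equivalent to $(1/p_2-1/p_1)(p_2r_2^2-p_1r_1^2)\ge0$. This fails whenever either monotonicity condition fails at $r_1,r_2$.

**Proposition II.2.** *Let $\phi$ be admissible, $\lambda\ge1$ and $z=\lambda\bar q$. Then:*

1. $\|G/\kappa-\bar q\|^2\le V/(4\lambda)$.
2. $(\lambda+1)\langle G,\bar q\rangle\ge\lambda\|\bar q\|^2-V/4$.
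3. *If $\lambda\ge40m$ and $V<4\lambda\|\bar q\|^2$, then $\max_ip_i\le4/m$ and $\kappa\le40$.*

*Proof.* (1) We have $(1-\theta)\bar q+\theta z=\kappa\bar q$ and $\kappa^2=((1-\theta)+\lambda\theta)^2\ge4\lambda\theta(1-\theta)$. Divide (5) by $\kappa^2$.

(2) Since $(2\theta-1)^2+4\theta(1-\theta)=1$, inequality (5) and Cauchy–Schwarz give

$$
\|2G-\bar q-z\|\le|2\theta-1|\,\|z-\bar q\|+2\sqrt{\theta(1-\theta)V}\le\sqrt{\|z-\bar q\|^2+V}.
$$

Therefore $4\langle G-\bar q,G-z\rangle=\|2G-\bar q-z\|^2-\|z-\bar q\|^2\le V$. Expand the inner product and drop $\|G\|^2$.

(3) Put $r=(\lambda-1)\|\bar q\|>0$. Because $\lambda\ge40$,

$$
\|q_i-\bar q\|^2\le mV\le\lambda^2\|\bar q\|^2/10\le r^2/9 .
$$

So every $r_i$ lies in $[2r/3,4r/3]$. If $r_i\le r_j$, admissibility gives $1\le p_i/p_j\le r_j^2/r_i^2\le4$. Thus $\max_ip_i\le4/m$, and

$$
\chi^2=\frac1{2m^2}\sum_{i,j}\Big(\frac{p_i}{p_j}+\frac{p_j}{p_i}-2\Big)\le\frac1{2m^2}\sum_{i,j}(r_i-r_j)^2\Big(\frac1{r_i}+\frac1{r_j}\Big)^2\le\frac{9V}{r^2}.
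$$

The last step uses $|r_i-r_j|\le\|q_i-q_j\|$ and $\sum_{i,j}\|q_i-q_j\|^2=2m^2V$. Finally, $\kappa\le1+(\lambda-1)\chi^2\le1+36\lambda/(\lambda-1)<40$. ∎

## III. Theoretical Analysis

**Assumption 1 (Smoothness).** The maps $\nabla f$ and $\mu_t^i$ are $L$-Lipschitz.

**Assumption 2 (Local variance).** Given $\mathcal F_t$, the users' local runs are independent. Given $\mathcal F_t$ and the user's earlier steps, $\xi_{t,k}^i=g_{t,k}^i-\mu_t^i(x_{t,k}^i)$ has mean zero and second moment at most $\sigma_L^2$.

**Assumption 3 (Gradient dissimilarity).** For all $x$,
$$\frac1m\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le A^2\|\nabla f(x)\|^2+\sigma_G^2.$$

**Assumption 4 (Pseudo-item bias).** For all $t$ and $x$,
$$\frac1m\sum_i\|\mu_t^i(x)-\nabla F_i(x)\|^2\le\beta^2.$$

Assumption 1 holds when the losses with and without pseudo items are $L$-smooth. Assumption 3 is the dissimilarity condition of [1], required here only for uniform weights.

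In [1], pseudo items form a fraction $1-\alpha$ of the data and have gradient error at most $\rho$. We read that bound as holding at every point, which gives Assumption 4 with $\beta=(1-\alpha)\rho$. If $F_i$ is instead taken to be the training loss including the pseudo items, then $\beta=0$. Both readings are covered below.

Define

$$
D(\gamma)=\sqrt{\frac{A^2\gamma^2+\sigma_G^2}{4\lambda}}+\beta\sqrt{1+\frac1{4\lambda}},\qquad M(\gamma)=(1+A)\gamma+\sigma_G+\beta+\nu,\qquad c=1-\frac A{2\sqrt\lambda}.
$$

If $A^2<4\lambda$, then $D$ is a $(1-c)$-contraction of $[0,\infty)$. Let $\Gamma$ be its unique fixed point. Then $\gamma-D(\gamma)$ has the sign of $\gamma-\Gamma$. Two special cases are

$$
\Gamma^2=\frac{\sigma_G^2}{4\lambda-A^2}\quad(\beta=0),\qquad\qquad\Gamma^2=\frac{(\sigma_G+\beta\sqrt{4\lambda+1})^2}{4\lambda}\quad(A=0).
$$

The theorem uses the following constants.

| Rule | $\omega$ | $\bar\kappa$ | $\iota$ |
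|---|---|---|---|
| Mean rule, $\lambda\ge40m$ | $4$ | $40$ | $0$ |
| Mean rule, $\lambda<40m$ | $m$ | $\lambda$ | $0$ |
| Sample rule | $1$ | $1$ | $\nu/(2\sqrt\lambda)$ |

**Theorem III.1 (Convergence rate).** *Let Assumptions 1–4 hold, let $\phi$ be admissible, and let $\lambda\ge1$ and $A^2<4\lambda$. Suppose that*

$$
\ell\le\frac{c}{6\sqrt\omega\,(1+A)},\qquad Lh\le\frac1{2\bar\kappa}.\tag{7}
$$

*Put $\gamma_t=\|\nabla f(x_t)\|$ and*

$$
\Psi=\frac2c\big(\iota+3\sqrt\omega\,\ell M(\Gamma)\big),\qquad
\mathcal B=(\Gamma+\Psi)^2+\frac4c\Big(\frac\Delta{hT}+\frac{\omega Lh\sigma_L^2}{mK}\Big).
$$

*(a) The mean rule satisfies $\mathbb E\min_{t<T}\gamma_t^2\le\mathcal B$.*

*(b) The sample rule satisfies $\frac1T\sum_{t<T}\mathbb E\gamma_t^2\le\mathcal B$.*

*(c) Suppose that $\beta=0$, and replace (7) by $\zeta:=2\sqrt m\,\ell+mLh\le c/(8(1+A)^2)$. Then the mean rule satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\gamma_t^2\le\frac{\sigma_G^2}{4\lambda-A^2}+\frac4c\Big(\frac\Delta{hT}+2\zeta M(\Gamma)^2\Big).
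$$

**Corollary III.2.** *Let $\lambda=\eta/(K\eta_L)$ as in FedRec+, and put $\Sigma=(1+A)\beta+\sigma_G+\nu$.*

*(i) Take the learning rates of [1], namely $\eta_L=1/(\sqrt TKL)$ and $\eta=\sqrt{mK}$. For all sufficiently large $T$, parts (a) and (b) hold with*

$$
\mathcal B\le\Big(\beta+\frac{3\Sigma}{(L^2mKT)^{1/4}}+\frac{72\Sigma}{\sqrt T}\Big)^2+\frac{8L\Delta+32\sigma_L^2}{\sqrt{mKT}}.
$$

*If $\beta=0$, this is $O(1/\sqrt{mKT}+1/T)$, and FedRec+ also satisfies $\min_{t<T}\mathbb E\gamma_t^2=O(1/\sqrt T)$.*

*(ii) For every $T$ there are learning rates for which (a) and (b) hold with*

$$
\mathcal B\le\beta^2+32\sqrt{\frac{L\Delta\sigma_L^2}{mKT}}+\frac{641L\Delta}{T}.\tag{8}
$$

**Remark III.3 (Roles of reweighting and pseudo items).** No bound depends on $\chi^2$. For $\lambda=1$ and $A=\beta=0$, the term $2\chi^2\sigma_G^2$ is replaced by $\sigma_G^2/4$. A larger $\lambda$ lowers the floor. The reason is that for large $\lambda$ the weights can be far from uniform only in rounds where the gradient is already below the floor. As $\lambda\to\infty$, only the pseudo-item term $\beta^2$ remains.

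*Proof outline.* Lemma III.4 bounds the local drift. Lemma III.5 writes a round as a gradient step with a controlled error. Lemma III.6 turns that error bound into descent without losing a constant factor in the floor.

Fix a round and omit $t$ where possible. Decompose $g^i=\mu^i+d^i+\xi^i$, where

$$
d^i=\frac1K\sum_{k<K}\big(\mu_t^i(x_{t,k}^i)-\mu^i\big),\qquad\xi^i=\frac1K\sum_{k<K}\xi_{t,k}^i .
$$

Given $\mathcal F_t$, the $\xi^i$ are independent and centered, and $\|\xi^i\|_t\le\nu$. The next estimate is standard [12], [13].

**Lemma III.4 (Local drift).** *If $\ell\le1/2$, then*

$$
\Big(\frac1m\sum_i\|d^i\|_t^2\Big)^{1/2}\le2\ell M(\gamma_t),\qquad\Big(\frac1m\sum_i\|g^i\|_t^2\Big)^{1/2}\le(1+2\ell)M(\gamma_t).
$$

*Proof.* Let $R_i=\max_{k<K}\|x_{t,k}^i-x_t\|_t$, which is finite by induction on $k$. Martingale differences are orthogonal, so $\|\sum_{j<k}\xi_{t,j}^i\|_t\le K\nu$. By (2) and Assumption 1,

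$$
R_i\le K\eta_L\big(\|\mu^i\|+LR_i+\nu\big).
$$

Hence $\|d^i\|_t\le LR_i\le2\ell(\|\mu^i\|+\nu)$ and $\|g^i\|_t\le(1+2\ell)(\|\mu^i\|+\nu)$. By Assumptions 3 and 4, the root mean square of $\|\mu^i\|+\nu$ over $i$ is at most $M(\gamma_t)$. ∎

By induction on $t$, every $x_t$ is therefore square integrable, so all expectations below are finite. Put

$$
\widehat D(\gamma)=D(\gamma)+\iota+3\sqrt\omega\,\ell M(\gamma).
$$

**Lemma III.5 (Error of one round).** *Assume (7). Consider any round of the sample rule, or a round of the mean rule with $\gamma_t>\Gamma$. Then*

$$
x_{t+1}=x_t-h_t\big(\nabla f(x_t)+\delta+n\big),
$$

*where $h_t\in[h,\bar\kappa h]$ is $\mathcal F_t$-measurable and*

$$
\|\delta\|_t\le\widehat D(\gamma_t),\qquad\mathbb E_tn=0,\qquad h_t^2\|n\|_t^2\le\omega h^2\nu^2/m .
$$

*Proof.* Let $b^i=\mu^i-\nabla F_i(x_t)$. Assumption 4 says that $\|\bar b\|^2+V(b)\le\beta^2$. Assumption 3 gives $\sqrt{V(\mu)}\le\sqrt{A^2\gamma_t^2+\sigma_G^2}+\sqrt{V(b)}$. By Cauchy–Schwarz,

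$$
\|\bar b\|+\sqrt{V(\mu)/(4\lambda)}\le D(\gamma_t).\tag{9}
$$

*Sample rule.* Take $h_t=h$, $n=\bar\xi$ and $\delta=\bar b+\bar d+(G/\kappa-\bar g)$. Then $\mathbb E_tn=0$ and $\|n\|_t^2\le\nu^2/m$. Proposition II.2(1) holds for every realization, even though the weights depend on the noise. With Lemma III.4 it gives

$$
\|G/\kappa-\bar g\|_t\le\frac{(\mathbb E_tV(g))^{1/2}}{2\sqrt\lambda}\le\frac{\sqrt{V(\mu)}+2\ell M(\gamma_t)+\nu}{2\sqrt\lambda}.
$$

Add $\|\bar b\|$ and $\|\bar d\|_t\le2\ell M(\gamma_t)$. Then (9) and $\lambda\ge1$ give the bound on $\delta$.

*Mean rule.* Here $p$ and $\kappa$ are $\mathcal F_t$-measurable. We first check that $p_i\le\omega/m$ and $\kappa\le\bar\kappa$. This is trivial for $\lambda<40m$. For $\lambda\ge40m$, the inequality $\gamma_t>D(\gamma_t)$ and (9) give

$$
\|\bar\mu\|\ge\gamma_t-\|\bar b\|>\sqrt{V(\mu)/(4\lambda)},
$$

so Proposition II.2(3) applies. Now take

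$$
h_t=\kappa h,\qquad n=\frac1\kappa\sum_ip_i\xi^i,\qquad\delta=\bar b+\Big(\frac G\kappa-\bar\mu\Big)+\frac1\kappa\sum_ip_id^i .
$$

Then $\mathbb E_tn=0$ and $h_t^2\|n\|_t^2\le h^2\nu^2\sum_ip_i^2\le\omega h^2\nu^2/m$. By Jensen's inequality and Lemma III.4, $\|\sum_ip_id^i\|_t\le2\sqrt\omega\,\ell M(\gamma_t)$. Proposition II.2(1) and (9) bound the rest of $\delta$ by $D(\gamma_t)$. ∎

**Lemma III.6 (Linearization at the floor).** *Assume (7) and let $\widehat\Gamma=\Gamma+\Psi$. There is a constant $c_*\ge c/2$ such that*

$$
\gamma^2-\widehat D(\gamma)^2\ge c_*\big(\gamma^2-\widehat\Gamma^2\big)\qquad\text{for all }\gamma\ge0 .
$$

*Proof.* Write $\widehat D=\sum_j\psi_j$ as the sum of its square-root, linear and constant terms, omitting any that vanish identically. Each has the form $\psi_j(\gamma)=(a_j^2\gamma^2+e_j^2)^{1/2}$ with $a_j\ge0$. By (7),

$$
\sum_ja_j=1-c+3\sqrt\omega\,\ell(1+A)\le1-c/2 .
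$$

So $\widehat D$ is $(1-c/2)$-Lipschitz. Since $\widehat D(\Gamma)=\Gamma+c\Psi/2$, it follows that $\widehat D(\widehat\Gamma)\le\widehat\Gamma$.

If $\widehat\Gamma=0$, then $\widehat D(\gamma)\le(1-c/2)\gamma$, and $c_*=c/2$ works. Otherwise every $\psi_j(\widehat\Gamma)$ is positive, and Cauchy–Schwarz gives

$$
\widehat D(\gamma)^2\le\widehat D(\widehat\Gamma)\sum_j\frac{\psi_j(\gamma)^2}{\psi_j(\widehat\Gamma)}=\widehat D(\widehat\Gamma)^2+a\big(\gamma^2-\widehat\Gamma^2\big),\qquad a=\widehat D(\widehat\Gamma)\sum_j\frac{a_j^2}{\psi_j(\widehat\Gamma)}.
$$

As $\psi_j(\widehat\Gamma)\ge a_j\widehat\Gamma\ge a_j\widehat D(\widehat\Gamma)$, we have $a\le\sum_ja_j$. Take $c_*=1-a$. ∎

**Proof of Theorem III.1.** Consider a round covered by Lemma III.5, and put $u=\nabla f(x_t)+\delta$. Smoothness and $\mathbb E_tn=0$ give

$$
\mathbb E_tf(x_{t+1})\le f(x_t)-h_t\mathbb E_t\langle\nabla f(x_t),u\rangle+Lh_t^2\|u\|_t^2+Lh_t^2\|n\|_t^2 .
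$$

We have $2\langle\nabla f(x_t),u\rangle=\gamma_t^2+\|u\|^2-\|\delta\|^2$ and $Lh_t\le1/2$, so the terms in $\|u\|_t^2$ can be dropped. Lemmas III.5 and III.6 then yield

$$
\mathbb E_tf(x_{t+1})\le f(x_t)-\frac{c_*h_t}2\big(\gamma_t^2-\widehat\Gamma^2\big)+\frac{\omega Lh^2\nu^2}m.\tag{10}
$$

*Part (b).* Inequality (10) holds in every round with $h_t=h$. Take expectations, sum over $t<T$, and divide by $c_*hT/2$. Since $c_*\ge c/2$, the claim follows.

*Part (a).* Let $\tau$ be the first $t<T$ with $\gamma_t\le\widehat\Gamma$, and let $\tau=T$ if there is none. On the event $\{t<\tau\}\in\mathcal F_t$, inequality (10) holds and its bracket is positive, so $h_t$ may be replaced by $h$. Multiplying by the indicator of this event and summing gives

$$
\frac{c_*h}2\,\mathbb E\sum_{t<\tau}\big(\gamma_t^2-\widehat\Gamma^2\big)\le\Delta+\frac{T\omega Lh^2\nu^2}m .
$$

The sum is at least $T(\min_{t<T}\gamma_t^2-\widehat\Gamma^2)$. This is clear if $\tau=T$. If $\tau<T$, the sum is nonnegative and the latter quantity is nonpositive. This proves (a).

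*Part (c).* Now $\mu^i=\nabla F_i(x_t)$. Proposition II.2(2) and Assumption 3 give, in every round,

$$
\langle G,\nabla f(x_t)\rangle\ge c'\big(\gamma_t^2-\Gamma^2\big),\qquad c'=\frac{4\lambda-A^2}{4(\lambda+1)}\ge\frac c2 .
$$

The condition on $\zeta$ implies $\ell\le1/16$. Since $p_i\le1$, Lemma III.4 gives

$$
\Big\|\sum_ip_id^i\Big\|_t\le2\sqrt m\,\ell M(\gamma_t),\qquad\Big\|\sum_ip_ig^i\Big\|_t^2\le2mM(\gamma_t)^2.
$$

By smoothness, $\mathbb E_t\sum_ip_i\xi^i=0$ and $\gamma_t\le M(\gamma_t)$,

$$
\mathbb E_tf(x_{t+1})\le f(x_t)-hc'\big(\gamma_t^2-\Gamma^2\big)+h\zeta M(\gamma_t)^2 .
$$

Finally, $M(\gamma_t)^2\le2(1+A)^2(\gamma_t^2-\Gamma^2)+2M(\Gamma)^2$ and $c'-2\zeta(1+A)^2\ge c/4$. Taking expectations and summing over $t$ proves (c). ∎

**Proof of Corollary III.2.** Suppose $\lambda\ge\max\{40m,(1+A)^2\}$. Then $c\ge1/2$, $\omega\le4$ and $\bar\kappa\le40$.

From $\Gamma=D(\Gamma)\le\beta+(A\Gamma+\sigma_G+\beta)/(2\sqrt\lambda)$ we get $\Gamma\le\beta+\Sigma/\sqrt\lambda$. Hence $M(\Gamma)\le3\Sigma$ and $\Psi\le2\Sigma/\sqrt\lambda+72\ell\Sigma$. Therefore

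$$
\mathcal B\le\Big(\beta+\frac{3\Sigma}{\sqrt\lambda}+72\ell\Sigma\Big)^2+\frac{8\Delta}{hT}+\frac{32Lh\sigma_L^2}{mK}.\tag{11}
$$

In (i) we have $\ell=T^{-1/2}$, $Lh=\sqrt{mK/T}$ and $\lambda=L\sqrt{mKT}$. All conditions hold for large $T$, and (11) is the stated bound. The last claim follows from Theorem III.1(c), because $\zeta$, $1/\lambda$ and $1/(hT)$ are all $O(T^{-1/2})$.

In (ii), fix $h=\min\{1/(80L),\sqrt{mK\Delta/(4L\sigma_L^2T)}\}$ and set $\eta=h/(K\eta_L)$. The last two terms of (11) sum to at most $32\sqrt{L\Delta\sigma_L^2/(mKT)}+640L\Delta/T$. As $\eta_L\to0$, we have $\ell\to0$ and $\lambda=h/(K\eta_L)^2\to\infty$. So for small $\eta_L$, (7) holds and the first term is at most $\beta^2+L\Delta/T$. ∎

## IV. Tightness Results

### A. The Floor of FedRec+ Is Exact

Fix $\lambda$, and let $\ell,h\to0$ with $hT\to\infty$. The bound for the mean rule tends to $\Gamma^2$, and so does the bound for the sample rule if $\sigma_L=0$.

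A small example shows how this value is approached. Take $\lambda=1$ and four users with scalar gradients $-1,-1,-1,27$. The mean is $6$ and $V=147$. The weights (3) are $(9,9,9,1)/28$, so the aggregate is zero. The server stops although the squared mean gradient is $36\approx0.245\,V$, just below the bound $V/4$.

**Theorem IV.1 (Exact floor).** *Let $\phi(r)=r^{-2}$, $\lambda\ge1$ and $0<\gamma<D(\gamma)$. There is a noiseless one-dimensional instance, with finitely many users and $\Delta<\infty$, that satisfies Assumptions 1–4 and has the following property. For both rules, and for all $K,\eta,\eta_L$ with $\ell\le1$,*

$$
\|\nabla f(x_t)\|=\gamma\qquad\text{for every }t .
$$

If $A^2<4\lambda$, the theorem applies to every $\gamma\in(0,\Gamma)$. Thus $\Gamma^2$ is the exact worst-case floor of FedRec+ under Assumptions 1–4. If $A^2>4\lambda$, or if $A^2=4\lambda$ and $\sigma_G+\beta>0$, it applies to every $\gamma>0$. No finite floor exists in those cases, so the condition $A^2<4\lambda$ is sharp too.

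**Lemma IV.2.** *For $\phi(r)=r^{-2}$ and $\lambda\ge1$, there are finite real tuples $q$ with $\bar q=1$, with $G=0$ for the reference $z=\lambda$, and with $V(q)$ arbitrarily close to $4\lambda$.*

*Proof.* Let $P_u(x)=(x-1)(x-\lambda)^2-ux$. At $u_0=4\lambda(\lambda+1)$,

$$
P_{u_0}(x)=(x+\lambda)\big(x^2-(3\lambda+1)x-\lambda\big).
$$

The roots of the quadratic satisfy $q_+>3\lambda+1$, $-1/3<q_-<0$ and $(q_+-1)(1-q_-)=4\lambda$. The cubic thus has three simple roots $-\lambda<q_-<q_+$.

For $u$ near $u_0$, the two larger roots $q_\pm(u)$ are smooth in $u$, with derivatives $q_\pm/P_u'(q_\pm)$. Both derivatives are positive, because $P_u'(q_-)<0<P_u'(q_+)$. Put $w=(1-q_-)/(q_+-q_-)\in(0,1)$. The ratio $w/(1-w)=(1-q_-)/(q_+-1)$ is continuous and strictly decreasing in $u$. So $w$ is rational for values of $u$ arbitrarily close to $u_0$.

For such $u$, give a fraction $w$ of the users the value $q_+$ and the others the value $q_-$. Then $\bar q=1$, and $V(q)=(q_+-1)(1-q_-)$ is close to $4\lambda$. Since $P_u(q_i)=0$,

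$$
\sum_i\frac{q_i}{(q_i-\lambda)^2}=\frac1u\sum_i(q_i-1)=0 ,
$$

so $G=0$. ∎

**Proof of Theorem IV.1.** Let $s=\sqrt{A^2\gamma^2+\sigma_G^2}$. Because $\gamma<D(\gamma)$, Lemma IV.2 provides a tuple $q$ whose variance $v=V(q)$ satisfies

$$
\vartheta:=\frac{\gamma}{s/\sqrt v+\beta\sqrt{1+1/v}}\le1 .
$$

The numbers $y_i=(q_i-1)/\sqrt v$ have mean $0$ and mean square $1$. Define

$$
b=\frac{\vartheta\beta}{\sqrt{1+1/v}},\qquad a_i=\gamma+\vartheta sy_i,\qquad\tilde a_i=a_i-b+\frac{by_i}{\sqrt v}.
$$

The definition of $\vartheta$ gives $(\gamma-b)\sqrt v=\vartheta s+b/\sqrt v>0$. Hence $\tilde a_i=(\gamma-b)q_i$. Moreover,

$$
\bar a=\gamma,\qquad V(a)\le s^2,\qquad\frac1m\sum_i(\tilde a_i-a_i)^2=\vartheta^2\beta^2\le\beta^2 .
$$

Let $R=\max_i\max\{|a_i|,|\tilde a_i|\}/L$, and let $H$ be an antiderivative of $\min\{1,\max\{0,2-|x|/R\}\}$. Set $F_i=a_iH$, $\mu_t^i=\tilde a_iH'$ and $x_0=0$, with no noise.

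The objective $f=\gamma H$ is bounded. Assumption 1 holds because $H'$ is $1/R$-Lipschitz. Assumption 4 holds because $|H'|\le1$. Assumption 3 holds because $V(a)H'^2\le A^2f'^2+\sigma_G^2$.

Since $\ell\le1$, local iterates started at $0$ stay in $[-R,R]$, where $H'=1$. Thus $g^i=\mu^i=(\gamma-b)q_i$. Inverse-square weights are invariant under scaling, so both rules produce the aggregate $0$. By induction $x_t=0$ for all $t$, and $f'(0)=\gamma$. ∎

### B. A Lower Bound for All Methods

We use the following result of Arjevani et al. [7, Theorem 3]. There are universal constants $c_1,c_2>0$ such that, for all $L,\Delta',\sigma>0$ and $0<\varepsilon\le c_1\sqrt{L\Delta'}$, there is a distribution over pairs $(F,g)$ with these properties:

- $F$ is $L$-smooth and $F(0)-\inf F\le\Delta'$.
- $g$ is an unbiased gradient oracle with variance at most $\sigma^2$.
- The $j$-th query point of any randomized algorithm has $\mathbb E\|\nabla F\|>\varepsilon$ whenever $j<c_2L\Delta'\sigma^2/\varepsilon^4$.

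**Theorem IV.3 (Cost of pseudo items).** *There is a universal $c_0>0$ with the following property. Suppose that $\beta^2\le L\Delta/2$ and $0<\sigma_L^2\le mKT\,L\Delta$. Consider any randomized method that accesses the problem only through $mKT$ stochastic gradients as in Assumption 2. There is an instance with identical users, satisfying Assumptions 1–4, on which its output $\hat x$ obeys*

$$
\mathbb E\|\nabla f(\hat x)\|^2\ge\beta^2+c_0\sqrt{\frac{L\Delta\sigma_L^2}{mKT}} .
$$

*Proof.* Let $N=mKT$ and $\varepsilon^2=2c_0\sqrt{L\Delta\sigma_L^2/N}$. For small enough $c_0$, the cited result applies with $\Delta'=\Delta/2$, $\sigma=\sigma_L$ and $j=N+1$. Draw $(F,g)$ from its distribution.

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Define the Huber functions

$$
H_j(y)=\int_0^{\|y-\sqrt2(\beta/L)e_j\|}\min\{Lr,\beta\}\,dr .
$$

Each $H_j$ is nonnegative and $L$-smooth, with $\|\nabla H_j\|\le\beta$ and $H_j(0)\le\beta^2/L\le\Delta/2$. Its gradient has norm exactly $\beta$ outside the open ball of radius $\beta/L$ around $\sqrt2(\beta/L)e_j$. These $n$ balls are disjoint.

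Draw $J$ uniformly from $\{1,\dots,n\}$, independently of everything else. Give every user the loss $F(x)+H_J(y)$ and the stochastic gradient $(g(x),0)$, and start at the origin. Assumptions 1–4 hold, and the initial gap is at most $\Delta$.

The method's output is independent of $J$, and its $y$-component lies in at most one of the balls. Its $x$-component can be regarded as query $N+1$ to $g$. Its expected squared gradient norm is therefore at least $\varepsilon^2+(1-1/n)\beta^2$. Take $n\ge2\beta^2/\varepsilon^2$, and fix an instance on which the error is at least the average. ∎

For $T\ge mKL\Delta/\sigma_L^2$, the last term of (8) is at most a constant times the middle one. In this range, under the hypotheses of Theorem IV.3, the minimax error is

$$
\beta^2+\Theta\Big(\sqrt{L\Delta\sigma_L^2/(mKT)}\Big).
$$

The sample rule attains it with a uniformly chosen iterate.

On the instances above, FedRec+ has uniform weights and never moves $y$ from $0$. So $\|\nabla f(x_t)\|\ge\beta$ for all $t$, although $\chi^2=0$. If $f$ is the loss without pseudo items, bound (1) therefore needs an additional term $\beta^2$.

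## V. Conclusion and Future Work

The aggregation error of FedRec+ is governed by the scale $\lambda$ of its reference gradient. Its exact worst-case floor is $\Gamma^2$, where $\Gamma=D(\Gamma)$. At the original learning rates this floor tends to the pseudo-item term $\beta^2$, which no method using the same stochastic gradients can avoid.

Three questions remain open:

- The floor is exact as a worst case over the number of users, and it may be smaller for a fixed $m$.
- We have not shown that the noise term $\iota$ of the sample rule is sharp for fixed $\lambda$.
- For the mean rule with $\beta>0$, our guarantee concerns the best iterate, and we have not determined the floor of the time average.
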